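# Noisy SVGD without the Langevin drift: evaporation and Bose–Einstein condensation

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy Stein Variational Gradient Descent (SVGD) adds to each SVGD iteration a Langevin step, which consists of a Gaussian noise of intensity $\lambda$ and a drift. For every $\lambda>0$, its long-time limit is known to approach the target as the number $n$ of particles grows. We study this limit when the drift is weakened or removed. For rapidly decaying kernels in dimension $d\ge2$, we prove that noise alone makes the particles evaporate, however small the fixed value of $\lambda$. In the plane, we determine the transition exactly: for the standard Gaussian target and the RBF kernel, a fraction $(1-\lambda\log n)_+$ of the particles follows the target and the others escape. For narrow kernels, we compute the limit in every dimension. When $d\ge3$, it undergoes Bose–Einstein condensation, with the critical constant of the ideal Bose gas, and the condensate is the target. The main tool is a sharp inequality for the law of one particle given most of the others.

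## 1 Introduction

Many problems in Bayesian inference require samples from a distribution
$$\pi_\star(x)\propto \exp(-F(x)),\qquad F:\mathbb R^d\to\mathbb R .$$
SVGD [9] produces them by moving $n$ particles along a velocity field built from $\nabla F$ and a kernel $K$. Its particles can collapse and underestimate the variance of $\pi_\star$ [1]. Noisy SVGD [14], which is close to the algorithm of [15], prevents this by adding a Langevin step of weight $\lambda$ to each iteration.

### 1.1 Related works

Priser, Bianchi and Salim [14] introduced the limit set $\mathscr L^n$ of noisy SVGD with $n$ particles and showed that it approaches $\pi_\star$ as $n\to\infty$. Banerjee and Kim [3] obtained rates and uniform-in-time propagation of chaos, by extending the joint entropy method of [2].

The Langevin step has two parts, the noise and the drift $-\lambda\nabla F$. It is the noise that rules out collapsed stationary states. The drift may look redundant, because SVGD already pulls the particles towards the minima of $F$. However, the analyses in [3, 14] need the two parts to be exactly balanced. This raises a question that we have not found in the literature.

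*What is the limit set of noisy SVGD when the noise is kept and the Langevin drift is multiplied by a factor $\varepsilon\in[0,1]$, in particular when $\varepsilon=0$?*

Three remarks indicate what to expect.

- For fixed $n$, no particle is lost. Even when $\varepsilon=0$, each particle interacts with itself and feels the drift $-K(0)\nabla F/n$.
- Formally replacing $K$ by a Dirac mass in the population limit gives
$$\partial_tu=\operatorname{div}\big((u+\lambda)\nabla u+u(u+\varepsilon\lambda)\nabla F\big).\tag{1}$$
For $\lambda=0$, this equation was proposed in [10] and derived from the population dynamics in [4]. Where $u\ll\lambda$, it reduces to the Fokker–Planck equation for bosons of Kaniadakis and Quarati [7]. For $\varepsilon=0$, its stationary tail is $\lambda/F$, which is not integrable when $d\ge2$ and $F$ is quadratic.
- This computation proves nothing about the algorithm. The invariant law of the particles is not explicit, and for $\varepsilon<1$ the Kullback–Leibler divergence is no longer a Lyapunov function of the population dynamics.

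### 1.2 Contributions

Set $N=(\varepsilon\lambda+1/n)^{-1}$, so that $N=n$ when the drift is removed.

- We show that the particles evaporate when $\lambda\log N\to\infty$ for $d=2$, and when $\lambda\log^2N\to\infty$ for $d\ge3$. They converge to $\pi_\star$ when $\lambda\log N\to0$ and $\lambda N^{1-2/d}\to0$, respectively (Th. 1).
- In the plane, for targets with isotropic Gaussian tails, we solve the critical regime. We obtain the fraction of particles that follow the target and the scales at which the others lie (Th. 2).
- For narrow kernels, we identify the limit for all $d$, $\lambda>0$ and $\varepsilon\in(0,1]$ (Th. 3). For $d\ge3$, this yields Bose–Einstein condensation with an explicit threshold (Cor. 1).
- The proofs rest on a conditional energy inequality for the finite system (Prop. 3), which does not require propagation of chaos.

### 1.3 Paper structure

Section 2 collects background material and Section 3 defines the algorithm. The results are stated in Section 4 and their proof is outlined in Section 5. Section 6 returns to the variance collapse, and Section 7 concludes. Complete proofs are in the Appendix.

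## 2 Background

### 2.1 Notations

We write $\mu(g)=\int g\,d\mu$ and identify densities with measures. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_p$ is the norm of $L^p(dx)$. The Fisher information of a density $h$ is $I(h)=\int|\nabla h|^2/h$. The letter $\pi$ without a star is the number $3.14\ldots$

Random measures $\mu^n$ converge *weakly* (resp. *vaguely*) *in probability* to $\nu$ if $\mu^n(g)\to\nu(g)$ in probability for every bounded (resp. compactly supported) continuous $g$.

### 2.2 Functional inequalities

We use three classical results.

- *Sobolev inequality.* If $d\ge3$ and $f\in H^1(\mathbb R^d)$, then $\|f\|_{2d/(d-2)}\le C\|\nabla f\|_2$.
- *Moser inequality* [13]. If $f\ge0$ is a nonzero, compactly supported Lipschitz function on $\mathbb R^2$, then
$$\int_{\{f>0\}}\exp\big(4\pi f^2/\|\nabla f\|_2^2\big)\le C\,|\{f>0\}| .$$
- *Lower semicontinuity* [6]. Let $j(x,s,y)\ge0$ be continuous, and convex in $y$. If $s_n\to s$ in $L^1$ and $y_n\rightharpoonup y$ in $L^2$, then $\int j(x,s,y)dx\le\liminf\int j(x,s_n,y_n)dx$.

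## 3 Noisy SVGD with a weakened drift

For a finite measure $\mu$, define
$$b(x,y)=-K(x-y)\nabla F(y)-\nabla K(x-y),\qquad v_\mu(x)=\int b(x,y)\,d\mu(y).$$
Let $n\ge2$, $\varepsilon\in[0,1]$ and $\lambda\in(0,\bar\lambda]$, where $\bar\lambda$ is arbitrary and fixed. With $\mu_k^n=\frac1n\sum_i\delta_{X_k^i}$, the algorithm is
$$X_{k+1}^i=X_k^i+\gamma_{k+1}\big(v_{\mu_k^n}(X_k^i)-\varepsilon\lambda\nabla F(X_k^i)\big)+\sqrt{2\lambda\gamma_{k+1}}\,\xi_{k+1}^i.\tag{2}$$
The case $\varepsilon=1$ is the algorithm of [14]. The following assumptions hold throughout.

**Assumption 1.** The steps are positive and deterministic, with $\gamma_k\to0$ and $\sum_k\gamma_k=\infty$. The $\xi_k^i$ are i.i.d. standard Gaussian vectors, independent of the square-integrable initial condition.

**Assumption 2.**

1. $F$ is smooth, and each of its derivatives of order at least two is bounded. Moreover, $F(x)\ge c|x|^2-C$ and $|\nabla F(x)|\ge c|x|-C$ for some $c>0$.
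2. $K$ is an even, nonnegative Schwartz function with positive Fourier transform.

This covers the RBF kernel and allows non-convex potentials. Adding a constant to $F$, we assume $F\ge1$, so that $F\asymp1+|x|^2\asymp1+|\nabla F|^2$. Unless stated otherwise, the constants $c,C>0$ depend only on $F,K,d,\bar\lambda$.

Put $\kappa=\int K$, and let $\mathcal H$ be the reproducing kernel Hilbert space of vector fields associated with $K$. The Fourier transform of $K$ is at most $\kappa$, hence
$$\|f\|_2^2\le\kappa\|f\|_{\mathcal H}^2.\tag{3}$$

## 4 Convergence results

### 4.1 The limit set consists of one law

Iteration (2) is an Euler scheme for the diffusion on $(\mathbb R^d)^n$ with generator
$$\mathcal L=\sum_i\big(\beta_i\cdot\nabla_i+\lambda\Delta_i\big),\qquad \beta_i=\frac1n\sum_jb(x_i,x_j)-\varepsilon\lambda\nabla F(x_i).$$

**Proposition 1.** *This diffusion has a unique invariant law. It is exchangeable, and its density $p$ is a positive Schwartz function. As $k\to\infty$, $(X_k^1,\dots,X_k^n)$ converges in distribution to $p$.*

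From now on, $(X^1,\dots,X^n)$ has density $p$, and
$$\mu^n=\frac1n\sum_i\delta_{X^i},\qquad v=v_{\mu^n}.$$
The limit set $\mathscr L^n$ of [14] thus reduces, in law, to $\mu^n$. The results below describe the regime $\lim_{n\to\infty}\lim_{k\to\infty}$.

### 4.2 Description of the limit set for a fixed kernel

Here $\lambda$ and $\varepsilon$ may depend on $n$, and we assume that
$$N=(\varepsilon\lambda+1/n)^{-1}\to\infty .$$

**Theorem 1.**

*(i) Suppose that $d=2$ and $\lambda\log N\to\infty$, or that $d\ge3$ and $\lambda\log^2N\to\infty$. Then, for every $R>0$,*
$$\sup_{z\in\mathbb R^d}\mu^n(B(z,R))\to0\quad\text{in probability}.$$

*(ii) Suppose that $d=1$ and $\lambda\to0$, or $d=2$ and $\lambda\log N\to0$, or $d\ge3$ and $\lambda N^{1-2/d}\to0$. Then $\mu^n\to\pi_\star$ weakly in probability.*

In particular, when $d\ge2$, removing the drift makes all the mass escape, for every fixed $\lambda>0$. In the plane, the two conditions meet at $\lambda\asymp1/\log N$, and the next result describes this scale.

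**Theorem 2.** *Let $d=2$, and assume that $\nabla^2F(x)\to\alpha\,\mathrm{Id}$ as $|x|\to\infty$. Suppose that*
$$\frac{2\pi\lambda\log N}{\alpha\kappa}\to\theta\in(0,\infty).$$
*Then $\mu^n\to(1-\theta)_+\,\pi_\star$ vaguely in probability. Moreover, the image $\rho_n$ of $\mu^n$ under $S_n(x)=\log(1+|x|^2)/\log N$ converges weakly in probability to*
$$(1-\theta)_+\,\delta_0+\theta\,\mathbf 1_{[(1-1/\theta)_+,\,1]}(s)\,ds .$$

Below the threshold $\theta=1$, two phases coexist. The first is an undistorted copy of the target. The second is a halo, spread evenly over the logarithmic scales between $1$ and $\sqrt N$. Above the threshold, only the halo is left.

### 4.3 Description of the limit set for narrow kernels

Multiplying $K$ and $\lambda$ by the same constant does not change $p$, so we may normalize $\kappa=1$.

**Theorem 3.** *Fix $d\ge1$, $\lambda>0$ and $\varepsilon\in(0,1]$. Run (2) with the kernel $\sigma_n^{-d}K(\cdot/\sigma_n)$, where $\kappa=1$, $\sigma_n\to0$ and $n\sigma_n^{2d+2}\to\infty$. Then $\mu^n$ converges weakly in probability to the unique probability density $u=u_{\lambda,\varepsilon}$ such that*
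$$u\,(u+\varepsilon\lambda)^{\varepsilon-1}\propto e^{-\varepsilon F}.\tag{4}$$

For $\varepsilon=1$, the limit is $\pi_\star$. As $\varepsilon\to0$, it has a phase transition.

**Corollary 1.** *Let $d\ge3$, and assume that $F(x)\sim\frac12x^\top\Sigma^{-1}x$ as $|x|\to\infty$, with $\Sigma$ positive definite. Let $\varepsilon\to0$ and $\lambda=\tau\varepsilon^{d/2-1}$, with $\tau>0$ fixed. With $\zeta$ the Riemann zeta function, set*
$$\tau_c=\frac1{(2\pi)^{d/2}\,\zeta(d/2)\sqrt{\det\Sigma}},\qquad m=\Big(1-\frac\tau{\tau_c}\Big)_+ .$$
*Then $u_{\lambda,\varepsilon}\to m\pi_\star$ uniformly. If $X\sim u_{\lambda,\varepsilon}$, the law of $\sqrt\varepsilon X$ converges weakly to*
$$m\,\delta_0+\frac{\tau\,dy}{z^{-1}\exp(\frac12y^\top\Sigma^{-1}y)-1},$$
*where $z\in(0,1]$ makes the total mass equal to one.*

This is the Bose–Einstein distribution with fugacity $z$ and condensate fraction $m$. In the original variables, the condensate is the target. Here $N\to1/(\varepsilon\lambda)$ as $n\to\infty$, so that $\lambda N^{1-2/d}\to\tau^{2/d}$. The transition therefore occurs at the scale found in Th. 1(ii).

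## 5 Overview of the proof

### 5.1 The noise level bounds the Stein velocity

The interaction provides the following moment bounds, even when $\varepsilon=0$.

**Lemma 1.** *We have $\mathbb E F(X^1)\le CN$ and $\mathbb E|b(X^1,X^2)|^2\le C$. If $d\ge3$, $N\to\infty$ and $\lambda N^{1-2/d}\to0$, then $\mathbb P(|X^1|>N^{1/d})\to0$.*

The next identity is the stationary form of the entropy computation of [2, 3], written for general $\varepsilon$. Let $I_n=\mathbb E|\nabla_1\log p(X^1,\dots,X^n)|^2$.

**Proposition 2.** *We have*
$$\mathbb E\|v\|_{\mathcal H}^2+\lambda I_n+\varepsilon\lambda\,\mathbb E|\nabla F(X^1)|^2=\Big((1+\varepsilon)\lambda+\frac{K(0)}n\Big)\mathbb E\Delta F(X^1)-\frac{\Delta K(0)}n.\tag{5}$$
*In particular, $\mathbb E\|v\|_2^2\le C(\lambda+1/n)$ and $I_n\le C(1+1/(n\lambda))$.*

### 5.2 A small velocity limits the mass of the halo

**Lemma 2.** *(i) If $\lambda\to0$ and $n\to\infty$, every distributional limit point of $\mu^n$ for the vague topology has the form $m\pi_\star$, with a random $m\in[0,1]$.*

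*(ii) Let $R$ be large enough, and let $g\in C_c^1(\mathbb R^d)$ vanish on $B(0,R)$. Then*
$$\kappa|\mu^n(g)|\le\|v\|_2\,\big\|g/|\nabla F|\big\|_2+\frac CR\sup_x\big(|g(x)|+|x||\nabla g(x)|\big).$$

### 5.3 A small velocity cannot confine a particle

Let $1\le\ell\le n/2$ and $\omega=(X^{\ell+1},\dots,X^n)$. Let $h$ be the conditional density of $X^1$ given $\omega$. It is a random positive Schwartz function. Leaving out $\ell$ particles, and not just one, makes $h$ a smooth substitute for $\mu^n$.

**Lemma 3.** *We have $\mathbb E I(h)\le I_n$, and $\mathbb E|h(g)-\mu^n(g)|^2\le16\|g\|_\infty^2/\ell$ for every bounded measurable $g$.*

For a weight $w\ge0$ and a random vector field $G$, put $\|G\|_w^2=\mathbb E\int w(h(x))|G(x)|^2dx$. Define also
$$M=\mathbb E|b(X^1,X^2)|^2+\frac1n\mathbb E|b(X^1,X^1)|^2+\frac1n\mathbb E\|b(\cdot,X^1)\|_2^2 .$$

**Proposition 3.** *Let $a>0$, and let $w:(0,\infty)\to[0,1]$ be lower semicontinuous with $w(s)\le s/a$. Then*
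$$\lambda\|\nabla\log h\|_w\le\|v-\varepsilon\lambda\nabla F\|_w+\ell\sqrt{M/n}\,\big(1+2/\sqrt a\big).\tag{6}$$

The proof combines Moser's logarithmic estimate for elliptic equations [12] with conditional drifts, as used for particle systems in [8]. The integrals in (6) are taken against Lebesgue measure, so the inequality controls regions that carry very little mass.

### 5.4 The two bounds match

To keep mass in a bounded set, $\log h$ must decrease by about $\log N$. This costs a Dirichlet energy of order $\log N$ in the plane and $\log^2N$ in higher dimension. By (5) and (6), the available energy is $O(1/\lambda)$, and Th. 1(i) follows.

In the critical planar regime, Lemma 2, Prop. 3 and Moser's inequality are all asymptotically sharp. Their sum is a perfect square, which forces the profile of Th. 2. For Th. 3, a linear combination of (5) and (6) gives the weighted square of the flux in (1).

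## 6 Noise alone replaces collapse by explosion

Consider the experiment of [14], with a standard Gaussian target and $K(z)=\exp(-|z|^2/2)$, and set $\varepsilon=0$. For $d\ge2$ and fixed $\lambda>0$, Th. 1(i) shows that the empirical variance tends to infinity in probability as $n\to\infty$.

For $d=2$, we have $\alpha=1$ and $\kappa=2\pi$, so the critical noise level is exactly $1/\log n$. The variance also diverges for every $\theta>0$ in Th. 2, since positive fractions of the particles lie at different powers of $n$.

The kernel Stein discrepancy $\|v\|_{\mathcal H}$ does not detect this transition. By (5), it tends to zero whenever $\lambda\to0$. Gorham and Mackey [5] constructed diverging point sets with vanishing discrepancy for $d\ge3$. Here the sampler itself produces such sets, already for $d=2$.

## 7 Conclusion

The consistency of noisy SVGD at a fixed noise level depends on the Langevin drift. Without it, in dimension at least two, the noise must decrease with the number of particles.

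Some cases remain open. For a fixed kernel and $d\ge3$, Th. 1 leaves a gap between $\lambda\asymp N^{2/d-1}$ and $\lambda\asymp(\log N)^{-2}$, and we have located the threshold only for narrow kernels. Theorem 2 requires isotropic tails. Slowly decaying kernels, such as the inverse multiquadric kernel, are not covered.

# Appendix

Below, $\langle\!\langle f\rangle\!\rangle$ denotes $n^{-2}\sum_{i,j}f(x_i,x_j)$. Inside these brackets, kernels are evaluated at $x-y$, and other functions at $x$ unless indicated.

## A The invariant law

### A.1 Proof of Prop. 1

Let $U=\frac1n\sum_iF(x_i)$ and $\delta=\nabla F(x)-\nabla F(y)$. By symmetrization,
$$\langle\!\langle\nabla F\cdot b(x,y)\rangle\!\rangle=-\langle\!\langle K|\nabla F|^2\rangle\!\rangle+\tfrac12\langle\!\langle K|\delta|^2-\nabla K\cdot\delta\rangle\!\rangle .$$
The last term is bounded because $|\delta|\le C|x-y|$. Therefore
$$\mathcal LU\le-\langle\!\langle K|\nabla F|^2\rangle\!\rangle-\frac{\varepsilon\lambda}n\sum_i|\nabla F(x_i)|^2+C\le-\frac cNU+C,\tag{7}$$
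where the second inequality keeps only the diagonal terms of the double sum.

In the rest of this proof, constants may depend on $n$ and $\lambda$. The diffusion is elliptic with smooth drift. By (7) and the Foster–Lyapunov criterion [11, Th. 6.1], it does not explode and has a unique invariant law $p$, and its semigroup satisfies
$$\|\nu P_t-p\|_{TV}\le Ce^{-ct}\nu(U).\tag{8}$$
Uniqueness implies exchangeability. Since $|\nabla U|^2\le CU$, each power of $U$ also satisfies a Lyapunov inequality, so $p$ has all moments.

By elliptic regularity and Harnack's inequality, $p$ is smooth and positive. The drift and each of its derivatives grow at most linearly. Hence, after rescaling the ball of radius $(1+|\mathbf x|)^{-1}$ around $\mathbf x\in\mathbb R^{nd}$ to unit size, the equation $\lambda\Delta p=\operatorname{div}(\beta p)$ has coefficients bounded in every $C^r$, uniformly in $\mathbf x$. Interior estimates bound each derivative of $p$ at $\mathbf x$ by a power of $1+|\mathbf x|$ times the mass of that ball. Thus $p$ is a Schwartz function.

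For the iterates, Taylor's formula and (7) give
$$\mathbb EU(X_{k+1})\le(1-c\gamma_{k+1}+C\gamma_{k+1}^2)\,\mathbb EU(X_k)+C\gamma_{k+1},$$
so $C_0=\sup_k\mathbb EU(X_k)$ is finite. Let $\nu$ be the limit law of $X_k$ along a subsequence, and fix $t>0$. Choose $k'<k$ with $\sum_{k'<j\le k}\gamma_j\to t$. Along a further subsequence, $X_{k'}$ has a limit law $\nu'$, and $\nu'(U)\le C_0$. The Euler scheme converges on bounded time intervals for a locally Lipschitz drift of linear growth, so $\nu=\nu'P_t$. As $t$ is arbitrary, (8) gives $\nu=p$. ∎

### A.2 Proof of Lemma 1

Since $\mathbb E\mathcal LU=0$, (7) gives $\mathbb EF(X^1)\le CN$ and $\mathbb E[K(X^1-X^2)|\nabla F(X^2)|^2]\le C$. The first two claims follow, because $K$ and $\nabla K$ are bounded.

For the last claim, let $W=\big(F/(F+N^{2/d})\big)^d$. Let $\varphi$ be a function of $F$ with $\nabla\varphi=W\nabla F$. Then $|\Delta\varphi|\le C$. With $G(z)=|z|K(z)+|\nabla K(z)|$, stationarity of $\mu^n(\varphi)$ gives
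$$\mathbb E\langle\!\langle KW|\nabla F|^2\rangle\!\rangle+\varepsilon\lambda\,\mathbb E\mu^n(W|\nabla F|^2)\le C\lambda+C\,\mathbb E\langle\!\langle G\,W\sqrt F\rangle\!\rangle.\tag{9}$$

The weight $\widetilde W=W\sqrt F$ satisfies $\widetilde W(x)\le C(1+|x-y|)^{2d+1}\widetilde W(y)$, uniformly in $N$. Partition $\mathbb R^d$ into a grid of cubes $Q$ so small that $K\ge K(0)/2$ on $Q-Q$. Since $G$ decays rapidly, Young's convolution inequality on this grid yields
$$\langle\!\langle G\widetilde W\rangle\!\rangle\le C\sum_Q\Big(\int_Q\widetilde W^{1/2}d\mu^n\Big)^2\le C\langle\!\langle K\widetilde W\rangle\!\rangle .$$
Outside a fixed ball we have $C\sqrt F\le\frac12|\nabla F|^2$, and inside it we have $W\le CN^{-2}$. The last term of (9) is therefore at most half of the first one, plus $CN^{-2}$. Absorbing it and keeping the diagonal terms, we obtain
$$\mathbb E\big[(W|\nabla F|^2)(X^1)\big]\le C(N\lambda+1).$$
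For large $N$, $W|\nabla F|^2\ge cN^{2/d}$ on $\{|x|>N^{1/d}\}$. Markov's inequality concludes. ∎

### A.3 Proof of Prop. 2

Test $\lambda\Delta p=\operatorname{div}(\beta p)$ against $\log(p+\delta)$ and let $\delta\downarrow0$. This gives $\lambda I_n=-\frac1n\mathbb E\operatorname{div}\beta<\infty$. Since $\nabla K(0)=0$, we have $\operatorname{div}_yb(x,y)|_{y=x}=-K(0)\Delta F(x)+\Delta K(0)$. Hence
$$\lambda I_n=-\mathbb E\mu^n(\operatorname{div}v)+\Big(\varepsilon\lambda+\frac{K(0)}n\Big)\mathbb E\Delta F(X^1)-\frac{\Delta K(0)}n .$$
Next, $\mathbb E\mathcal LU=0$ reads
$$\varepsilon\lambda\,\mathbb E|\nabla F(X^1)|^2=\mathbb E\mu^n(\nabla F\cdot v)+\lambda\,\mathbb E\Delta F(X^1).$$
By the reproducing property, $\|v\|_{\mathcal H}^2=\mu^n(\operatorname{div}v-\nabla F\cdot v)$. Adding the two displays proves (5). The bounds follow from (3) and the boundedness of $\Delta F$. ∎

### A.4 Proof of Lemma 2

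(i) For each $x$, the function $b(x,\cdot)$ vanishes at infinity. By Fatou's lemma, $\nu\mapsto\|v_\nu\|_2^2$ is vaguely lower semicontinuous on sub-probability measures. By Prop. 2, a limit point $\nu$ satisfies, almost surely,
$$0=v_\nu=-K*(\nabla\nu+\nu\nabla F).$$
The Fourier transform of $K$ is smooth and does not vanish, so the tempered distribution $\nabla\nu+\nu\nabla F$ is zero. Thus $e^F\nu$ is a multiple of Lebesgue measure.

(ii) By homogeneity, assume that the supremum in the statement equals one. Let $\phi=g\nabla F/|\nabla F|^2$. Then $|\nabla\phi(x)|\le C(R+|x|)^{-2}$. Since $K$ decays rapidly,
$$|K*\phi-\kappa\phi|(y)+|K*\operatorname{div}\phi|(y)\le C(R+|y|)^{-2}.$$
Using $|\nabla F(y)|\le C(R+|y|)$ and $\nabla F\cdot\phi=g$, we get
$$\int v\cdot\phi\,dx=\mu^n\big(K*\operatorname{div}\phi-\nabla F\cdot K*\phi\big)=-\kappa\mu^n(g)+O(1/R).$$
The Cauchy–Schwarz inequality concludes. ∎

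## B The conditional density

### B.1 Proof of Lemma 3

The first claim follows from Jensen's inequality, since $\nabla\log h(X^1)=\mathbb E[\nabla_1\log p\mid X^1,\omega]$.

For the second, let $\Gamma=\frac1\ell\sum_{i\le\ell}g(X^i)-\frac1{n-\ell}\sum_{j>\ell}g(X^j)$. Exchangeability gives
$$\mathbb E\Gamma^2=\Big(\frac1\ell+\frac1{n-\ell}\Big)\mathbb E\big[g(X^1)^2-g(X^1)g(X^2)\big]\le\frac{4\|g\|_\infty^2}\ell,$$
and also $h(g)-\mu^n(g)=\mathbb E[\Gamma\mid\omega]-\frac\ell n\Gamma$. ∎

### B.2 Proof of Prop. 3

By monotone convergence, we may assume that $w$ is continuous with compact support in $(0,\infty)$. Let $q$ be the density of $\omega$, so that $(X^1,\omega)$ has density $h(x|\omega)q(\omega)$. In this proof, $\nabla$ acts on $(x,\omega)$. Define the conditional drifts
$$A=(A_x,A_\omega)=\mathbb E\big[(\beta_1,(\beta_j)_{j>\ell})\mid X^1=x,\omega\big],\qquad \bar A=\mathbb E[A_\omega\mid\omega],\qquad D=A_\omega-\bar A .$$
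Integrating the stationary equation over the remaining variables shows that the Schwartz fields
$$J=\lambda\nabla(hq)-A\,hq,\qquad\bar J=\lambda\nabla_\omega q-\bar Aq$$
are divergence free. They are related by
$$J=hq\,\big(\lambda\nabla\log h-(A_x,D)\big)+(0,h\bar J).\tag{10}$$
By Jensen's inequality and $I_n<\infty$, the fields $\nabla\log h$, $A$, $J/(hq)$ and $\bar J/q$ belong to $L^2(hq)$.

Let $f_1(s)=\int_0^sw(t)t^{-1}dt$ and $f_2(s)=\int_0^sw(t)t^{-2}dt$. We claim that
$$\iint\nabla f_2(h)\cdot J\,dx\,d\omega=0,\qquad\iint\nabla_\omega f_1(h)\cdot\bar J\,dx\,d\omega=0 .$$
Both integrands are integrable, by the $L^2(hq)$ bounds above and $w(s)\le s/a$. The fields $f_2(h)J$ and $f_1(h)\bar J$ are integrable too, because $f_2$ is bounded and $f_1(s)\le s/a$. The claim follows by integrating by parts against a cutoff and letting its radius tend to infinity.

Insert (10) in the first identity. Since $hf_2'(h)=f_1'(h)$, the contribution of $\bar J$ vanishes by the second one. What remains is
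$$\iint w(h)\,\nabla\log h\cdot\big(\lambda\nabla\log h-(A_x,D)\big)\,q\,dx\,d\omega=0 .$$
By the Cauchy–Schwarz inequality,
$$\lambda\|\nabla_x\log h\|_w\le\lambda\|\nabla\log h\|_w\le\|A_x\|_w+\|D\|_w.\tag{11}$$

Let $r=\frac1n\sum_{i\le\ell}b(\cdot,X^i)$. The field $v-r$ depends only on $\omega$, so
$$A_x=(v-r-\varepsilon\lambda\nabla F)(x)+\mathbb E[r(X^1)\mid X^1=x,\omega],$$
$$D_j=\mathbb E[r(X^j)\mid X^1=x,\omega]-\mathbb E[r(X^j)\mid\omega].$$
By exchangeability, each of $\mathbb E\|r\|_2^2$, $\mathbb E|r(X^1)|^2$ and $\sum_{j>\ell}\mathbb E|r(X^j)|^2$ is at most $\ell^2M/n$. We have $\|r\|_w^2\le\mathbb E\|r\|_2^2$ because $w\le1$. For the two terms given by conditional expectations, we use
$$\|G\|_w^2\le a^{-1}\,\mathbb E|G(X^1,\omega)|^2,$$
which holds for every function $G$ of $(x,\omega)$. Substituting in (11) proves (6). ∎

## C Proofs for a fixed kernel

Throughout this section,
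$$L=\log N,\qquad\ell=\lceil L\rceil,\qquad a=L^8/N,\qquad f=\log_+(h/a),\qquad\mathcal E=\|\nabla f\|_2^2 .$$
The function $f$ is Lipschitz and compactly supported, and $|\{f>0\}|\le1/a$. Apply Prop. 3 with $w=\mathbf 1_{(a,\infty)}$. By Lemma 1 and $N\le n$, we have $M\le C$ and $\|\varepsilon\lambda\nabla F\|_w^2\le C/(aN)$. Hence
$$\lambda(\mathbb E\mathcal E)^{1/2}\le(\mathbb E\|v\|_2^2)^{1/2}+CL^{-3}.\tag{12}$$

When $d=2$, Moser's inequality and $2f\le4\pi f^2/\mathcal E+\mathcal E/(4\pi)$ give
$$\int h^2\le a+a^2\int_{\{f>0\}}e^{2f}\le Ca\,e^{\mathcal E/(4\pi)} .$$
This bound is trivial if $\mathcal E=0$. It follows that, for every Borel set $E\subset\mathbb R^2$,
$$h(E)^2\le C|E|\,L^8N^{T_n-1},\qquad T_n:=\frac{\mathcal E}{4\pi L}.\tag{13}$$

### C.1 Proof of Th. 1

(i) In both cases $\lambda L^2\to\infty$, hence $n\lambda\to\infty$. Prop. 2, Lemma 3 and (12) give $\mathbb E\mathcal E\le C/\lambda$ and $\mathbb EI(h)\le C$. We first show that
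$$\sup_zh(B(z,2R))\to0\quad\text{in probability}.\tag{14}$$
If $d=2$, then $T_n\to0$ in probability, and (14) follows from (13).

If $d\ge3$, let $E=\{h>N^{-1/2}\}$. For large $N$, we have $f\ge L/3$ on $E$. Sobolev's inequality for $f$ gives $|E|^{1-2/d}\le C\mathcal E/L^2$, which tends to zero in probability. Hölder's inequality and Sobolev's inequality for $\sqrt h$ give
$$h(B(z,2R))\le CR^dN^{-1/2}+C\,I(h)\,|E|^{2/d},$$
and (14) follows.

Since $X^n$ is a coordinate of $\omega$, we conclude that
$$\mathbb E\sup_z\mu^n(B(z,R))^2\le\frac1n+\mathbb P(|X^1-X^n|\le2R)=\frac1n+\mathbb E\,h(B(X^n,2R))\to0 .$$

(ii) Let $r_N=N$ if $d\le2$, and $r_N=N^{1/d}$ if $d\ge3$. By Lemma 1, $\mathbb P(|X^1|>r_N)\to0$. Apply Lemma 2(ii) to a cutoff $g\ge0$ that equals one on $\{2R\le|x|\le r_N\}$, vanishes outside $\{R\le|x|\le2r_N\}$, and satisfies $|g|+|x||\nabla g|\le C$.

The quantity $\|g/|\nabla F|\|_2^2$ is at most $C$, $CL$ or $CN^{1-2/d}$, according as $d=1$, $d=2$ or $d\ge3$. Its product with $\mathbb E\|v\|_2^2\le C(\lambda+1/N)$ tends to zero. Hence
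$$\limsup_n\mathbb P(|X^1|>2R)\le C/R .$$
No mass is lost at infinity, so $m=1$ in Lemma 2(i) and the convergence is weak. ∎

### C.2 Proof of Th. 2

Set $Y_n=\|v\|_2^2/(2\alpha\kappa\lambda)$. By Prop. 2 and (12), $Y_n$ and $T_n$ have bounded expectations. By Lemma 1, $\mathbb E\rho_n((1+\delta,\infty))\le CN^{-\delta}$ for every $\delta>0$. By Lemma 2(i), every subsequence therefore has a further subsequence along which
$$(\mu^n,\rho_n,Y_n,T_n)\to(m\pi_\star,\rho,Y,T)$$
in distribution. Here the first coordinate carries the vague topology, and $\rho$ is a random probability measure on $[0,1]$. Let $\bar m=\mathbb Em$ and $s_0=\min\operatorname{supp}\rho$. It suffices to identify $m$ and $\rho$.

**Step 1: the available energy.** For every smooth compactly supported field $\phi$, expanding $\mathbb E|\nabla_1\log p+\phi(X^1)|^2\ge0$ gives
$$I_n\ge\mathbb E\big(2\operatorname{div}\phi-|\phi|^2\big)(X^1).$$
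Let $n\to\infty$, then let $\phi$ tend to $\nabla F$ through cutoffs. Since $\pi_\star(|\nabla F|^2)=\pi_\star(\Delta F)$, we obtain $\liminf I_n\ge\bar m\,\pi_\star(\Delta F)$. As $\Delta F-2\alpha$ vanishes at infinity,
$$\mathbb E\Delta F(X^1)\to\bar m\,\pi_\star(\Delta F)+2\alpha(1-\bar m).$$
Divide (5) by $\lambda$, and note that $\varepsilon+1/(n\lambda)=1/(N\lambda)\to0$. With (3), this gives $\limsup\mathbb EY_n\le1-\bar m$. By (12) and Fatou's lemma,
$$\mathbb EY\le1-\bar m,\qquad\mathbb ET\le\frac{1-\bar m}\theta.\tag{15}$$

**Step 2: the halo has a square-integrable density.** Let $\psi\in C_c^1([0,\infty))$. Let $\chi_R=\chi(\cdot/R)$, where $\chi$ is smooth, vanishes on $B(0,1)$ and equals one outside $B(0,2)$. We apply Lemma 2(ii) to $g=\chi_R\,\psi(S_n)$.

We have $|\nabla F(x)|\sim\alpha|x|$ at infinity, and the radial area element is $\pi(1+|x|^2)L\,ds$ in the variable $s=S_n(x)$. For fixed $R$, dominated convergence gives
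$$\frac1L\big\|g/|\nabla F|\big\|_2^2\to\frac\pi{\alpha^2}\int_0^\infty\psi^2ds .$$
Moreover, jointly with the other variables, $\mu^n(g)\to\rho(\psi)-m\psi(0)\pi_\star(1-\chi_R)$. Letting $n\to\infty$ and then $R\to\infty$, we obtain
$$|\rho(\psi)-m\psi(0)|^2\le\theta Y\int_0^\infty\psi^2ds .$$
By separability, this holds almost surely for all $\psi$ at once. Hence $\rho=m\delta_0+\theta V(s)ds$, where $V\ge0$ vanishes outside $[s_0,1]$ and
$$\int V^2\le\frac Y\theta,\qquad\int V=\frac{1-m}\theta.\tag{16}$$

**Step 3: the cost of confinement.** Fix $s>0$, and let $\psi:[0,\infty)\to[0,1]$ be continuous with support in $[0,s)$. The set $\{S_n<s\}$ has area at most $\pi N^s$. By Lemma 3 and (13),
$$\rho_n(\psi)\le\big(CL^8N^{s+T_n-1}\big)^{1/2}+o_{\mathbb P}(1).$$
Thus $\rho([0,s))=0$ almost surely on the event $\{T<1-s\}$. Taking all rational $s$, we obtain
$$1-s_0\le T\quad\text{almost surely}.\tag{17}$$

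**Step 4: a perfect square.** By (15), (16) and (17),
$$\mathbb E\int_{s_0}^1(V-1)^2ds=\mathbb E\int V^2-2\,\mathbb E\int V+\mathbb E(1-s_0)\le(1-2+1)\,\frac{1-\bar m}\theta=0 .$$
So $V=\mathbf 1_{[s_0,1]}$ and $1-m=\theta(1-s_0)$, almost surely.

If $m>0$, then $s_0=0$, so $m=1-\theta$ and $\theta<1$. If $m=0$, then $s_0=1-1/\theta$ and $\theta\ge1$. In both cases, $m=(1-\theta)_+$ and $s_0=(1-1/\theta)_+$. The limit is deterministic and does not depend on the subsequence, so the convergence holds in probability. ∎

## D Proofs for narrow kernels

### D.1 Proof of Th. 3

Set $a=\varepsilon\lambda$, $w(s)=s/(s+a)$ and $\eta=(1-\varepsilon)/2$. Choose $\ell\to\infty$ with $\ell^2/(n\sigma_n^{2d+2})\to0$. Denote the kernel by $K_n$, and write $h_n,v_n$ for $h,v$. Constants may depend on $\lambda$ and $\varepsilon$, but not on $n$. Relations (3), (5), (6) and Lemma 3 contain no unspecified constant, so they apply to $K_n$.

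**Step 1: two inequalities.** Since $K_n(0)/n$ and $\Delta K_n(0)/n$ tend to zero, (3), (5) and Lemma 3 give
$$\mathbb E\Big[\|v_n\|_2^2+\lambda I(h_n)+a\,h_n(|\nabla F|^2)-(\lambda+a)\,h_n(\Delta F)\Big]\le o(1).\tag{18}$$
In particular, the first three terms have bounded expectations. It follows that $M\le C\sigma_n^{-2d-2}$ and that $\|v_n-a\nabla F\|_w$ is bounded. Squaring (6) yields
$$\mathbb E\int w(h_n)\big(\lambda^2|\nabla\log h_n|^2-|v_n-a\nabla F|^2\big)dx\le o(1).\tag{19}$$
Adding $\eta$ times (19) to (18), we obtain $\mathbb E\mathcal J_n\le o(1)$, where
$$\mathcal J_n=\int j\big(x,h_n,\nabla\sqrt{h_n},v_n\big)dx-(\lambda+a)\,h_n(\Delta F),$$
$$j(x,s,\Gamma,y)=|y|^2+as|\nabla F|^2+4\Big(\lambda+\frac{\eta\lambda^2}{s+a}\Big)|\Gamma|^2-\eta\,w(s)\,|y-a\nabla F|^2 .$$
The function $j$ is continuous, and convex in $(\Gamma,y)$. Since $w(s)\le\min(1,s/a)$ and $2\eta=1-\varepsilon$,
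$$j\ge\varepsilon\big(|y|^2+as|\nabla F|^2\big)+4\lambda|\Gamma|^2.\tag{20}$$

**Step 2: passage to the limit.** By Rellich's theorem, densities with bounded Fisher information and bounded second moment form a relatively compact subset of $L^1$. The variables $\mathcal J_n$ are bounded below, and their expectations are bounded above. Hence $(h_n,\mu^n,\mathcal J_n)$ is tight.

Along a subsequence, Skorokhod's representation lets us assume that this triple converges almost surely. By Lemma 3, the first two coordinates have the same limit, a random probability density $u$. By Fatou's lemma, the third limit satisfies $\mathbb E\mathcal J_\infty\le0$.

Fix an outcome. By (20), $v_n$ and $\nabla\sqrt{h_n}$ are bounded in $L^2$, and $u(|\nabla F|^2)<\infty$. Thus $\nabla\sqrt{h_n}\rightharpoonup\nabla\sqrt u$. For every smooth compactly supported field $\phi$,
$$\int v_n\cdot\phi=\mu^n\big(K_n*\operatorname{div}\phi-\nabla F\cdot K_n*\phi\big)\to u\big(\operatorname{div}\phi-\nabla F\cdot\phi\big),$$
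because the integrand converges uniformly. So $v_n\rightharpoonup v_\infty=-(\nabla u+u\nabla F)$. Lower semicontinuity and an integration by parts give
$$\mathcal J_\infty\ge\int\Big[j\big(x,u,\nabla\sqrt u,v_\infty\big)+(\lambda+a)\nabla u\cdot\nabla F\Big]dx.\tag{21}$$

**Step 3: a perfect square.** Let $Z=(u+\lambda)\nabla u+u(u+a)\nabla F$. Almost everywhere on $\{u=0\}$, both $Z$ and the integrand of (21) vanish. On $\{u>0\}$, we have
$$|v_\infty|^2+\lambda\frac{|\nabla u|^2}u+au|\nabla F|^2+(\lambda+a)\nabla u\cdot\nabla F=(\nabla u+u\nabla F)\cdot\frac Zu=\frac{|Z|^2-(\lambda-a)\nabla u\cdot Z}{u(u+a)},$$
$$w(u)\big(\lambda^2|\nabla\log u|^2-|v_\infty-a\nabla F|^2\big)=\frac{2\lambda\nabla u\cdot Z-|Z|^2}{u(u+a)} .$$
Since $2\eta\lambda=\lambda-a$, the cross terms cancel, and (21) becomes
$$\mathcal J_\infty\ge(1-\eta)\int_{\{u>0\}}\frac{|Z|^2}{u(u+a)} .$$
As $\mathbb E\mathcal J_\infty\le0$, we conclude that $Z=0$ almost surely.

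The function $\Theta(s)=s(s+a)^{\varepsilon-1}$ is an increasing bijection of $[0,\infty)$, with bounded derivative $\varepsilon(s+\lambda)(s+a)^{\varepsilon-2}$. By the chain rule,
$$\nabla\Theta(u)+\varepsilon\Theta(u)\nabla F=\varepsilon(u+a)^{\varepsilon-2}Z=0 .$$
Hence $u=\Theta^{-1}(te^{-\varepsilon F})$ for some $t>0$. The mass of this function is strictly increasing in $t$, so $t$ is uniquely determined. This proves (4) and the convergence of the whole sequence. ∎

### D.2 Proof of Cor. 1

Write $u=ag$, with $a=\varepsilon\lambda=\tau\varepsilon^{d/2}$. Equation (4) states that, for some constant $t>0$,
$$\log(1+g)-\varepsilon^{-1}\log(1+1/g)=\log(t/a)-F.\tag{22}$$
Since $0\le\log(1+1/g)\le1/g$, we deduce
$$te^{-F}\le u+a\le te^{-F}e^{\lambda/u}.\tag{23}$$
Integrating the first inequality over the unit ball shows that $t\le C$. The second one then gives $u\le\lambda+Ce^{-F}$. Separating the cases $u\le\sqrt\lambda$ and $u>\sqrt\lambda$ in (23) shows that $u-te^{-F}\to0$ uniformly.

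Along a subsequence, $te^{-F}\to m\pi_\star$ for some $m\ge0$, and $(t/a)^\varepsilon\to z\in[0,1]$. If $m>0$, then $z=1$.

Let $\Lambda=\log^2(1/\varepsilon)$. The set $\{F\le\Lambda\}$ has volume $o(1/\lambda)$, so its mass under $u$ tends to $m$. After multiplication by $\sqrt\varepsilon$, this set shrinks to the origin.

On $\{F>\Lambda\}$, for small $\varepsilon$, we have $u\le2\lambda$, that is, $g\le2/\varepsilon$. By (22),
$$\log(1+1/g)=\varepsilon F-\varepsilon\log(t/a)+\varepsilon\log(1+g)\ge\varepsilon F/2 .$$
For $y\ne0$, the density $\tau g(y/\sqrt\varepsilon)$ of $\sqrt\varepsilon X$ therefore converges to $\tau\big(z^{-1}e^{y^\top\Sigma^{-1}y/2}-1\big)^{-1}$, read as zero if $z=0$. On the rescaled set $\{F>\Lambda\}$, it is dominated by $\tau(e^{c|y|^2}-1)^{-1}$, which is integrable because $d\ge3$.

Expanding the limit in a geometric series, conservation of mass gives
$$1=m+\frac\tau{\tau_c}\cdot\frac1{\zeta(d/2)}\sum_{r\ge1}\frac{z^r}{r^{d/2}} .$$
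Together with the constraint that $z=1$ whenever $m>0$, this equation has a unique solution $(m,z)$. It satisfies $m=(1-\tau/\tau_c)_+$ and $z>0$. The limit is thus the same along every subsequence. ∎
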